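# Reconstruction of training samples from slices of loss surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Sannai showed that the whole loss surface of a ReLU network reveals the training inputs up to scalar multiplication. In practice one sees only slices of this surface, such as planar plots. We ask for the least dimension of an affine slice that determines every training set, whatever its size. For the square loss and wide networks with $\ell\ge3$ hidden layers, we show that the answer is one of two explicit consecutive integers. For fixed $\ell$ and growing input dimension $d$, it is asymptotic to $(\ell!\,d/(\ell+2))^{1/\ell}$ for the inputs, and to the larger number $(\ell!\,d/(\ell+1))^{1/\ell}$ for inputs and labels together. Below these thresholds every slice fails, at every width. Above them a random slice succeeds, at polynomial width. In particular, the depth at which a planar plot can determine every training set has order $\sqrt d$. The proofs combine a counting argument on grids with the geometry of complete intersections of virtual polynomials.

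## 1 Introduction

The loss function of a neural network is computed from the training samples, so publishing it may leak them. Sannai [17] made this precise for ReLU networks. The nonsmooth points of the loss lie on the zero sets of *virtual polynomials*, and the linear ones display the inputs as their coefficients.

That theorem assumes that the loss is known on the whole weight space. Usually much less is exposed. Loss surfaces are plotted on random planes [13], and networks are sometimes trained inside random subspaces [12]. How thin can a slice be and still give away the training set?

An example shows why depth matters. Let the weights be affine functions of two coordinates $s,t$. For an input $x\in\mathbb R^d$, a node in the first hidden layer switches along a line
$$L_1(x)+L_2(x)s+L_3(x)t=0,$$
where the $L_i$ are linear forms. This line records only two numbers about $x$. A node in the second hidden layer switches along arcs of conics
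$$L_1(x)+L_2(x)s+L_3(x)t+L_4(x)s^2+L_5(x)st+L_6(x)t^2=0,$$
and an arc records five numbers. In layer $\ell$ an arc records about $\ell^2/2$ numbers, so it may identify $x$.

However, the loss is a sum over an unlimited number of samples, and singularities from different samples and nodes can cancel. We determine, up to one dimension, when such cancellation is unavoidable.

### 1.1 Related work

**Leakage problem:** The closest work is [17], from which we take the model and the virtual polynomials. It reads an input from a first-layer hyperplane, and such a hyperplane identifies the input only on slices of dimension at least $d-1$. Later work reconstructs samples from trained weights [8]. There are guarantees in the kernel regime [14], for polynomial activations [18], and at finite width [19]. We observe loss values instead, and one fixed network must handle training sets of all sizes. We know of no earlier result of this kind for slices of dimension $o(d)$.

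In the negative direction, Amir et al. [1] show that finitely many piecewise linear moments cannot determine a multiset. Our lower bound must defeat a continuum of observations. Its ambiguous sets are analogues of switching components in discrete tomography, where counting arguments are also used [15]. We handle transcendental weights with grids like those of Konyagin and Łaba [10].

**Loss surfaces:** Czarnecki et al. [5] show that specially chosen slices can approximately display any pattern, even one that does not depend on the inputs. Our results show that random slices of the same dimension can carry all the information in the loss.

**Algebraic geometry:** Intersections of activation boundaries in input space have been used to identify weights [7, 16]. We use intersections in weight space to identify samples. Our alternating sums run over what real algebraic geometry calls a fan of orderings [2]. Our counts of transcendence degree are in the spirit of the finite witness theorem of [1].

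### 1.2 Contribution

As in [17], the network is fully connected, has no biases, and computes
$$F_w(x)=W_{\ell+1}\,\mathrm{ReLU}(W_\ell\cdots \mathrm{ReLU}(W_1x)\cdots)\in\mathbb R^c,\qquad x\in\mathbb R^d .$$
Throughout, $d\ge2$ and $\ell\ge2$. A training set $\Omega$ is a finite list of pairs $(a_i,b_i)$ with $a_i\neq0$. Its loss is
$$E_\Omega(w)=\tfrac12\sum_i\|b_i-F_w(a_i)\|^2 .$$

Let $\mathbb S=\{x:\|x\|_\infty=1\}$, and write $a_i=\lambda_ix_i$ with $\lambda_i>0$ and $x_i\in\mathbb S$. Put
$$\alpha_\Omega(x)=\sum_{i:\,x_i=x}\lambda_i^2,\qquad \beta_\Omega(x)=\sum_{i:\,x_i=x}\lambda_ib_i .$$
By homogeneity,
$$E_\Omega(w)=\sum_{x\in\mathbb S}\Big(\tfrac12\alpha_\Omega(x)\|F_w(x)\|^2-\langle\beta_\Omega(x),F_w(x)\rangle\Big)+\text{const}. \tag{1}$$
So, apart from the constant, $\alpha_\Omega$ and $\beta_\Omega$ are the most that a loss can reveal. For training sets with no two inputs on one ray, $\alpha_\Omega$ gives the exact inputs, including their lengths, and $\beta_\Omega$ then gives the labels.

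A *slice of dimension $k$* is a map $w(t)=w_0+t_1w_1+\dots+t_kw_k$. Its *coefficients* are the entries of $w_0,\dots,w_k$. It is *Gaussian* if these are independent standard normal variables.

Let $U\subset\mathbb R^k$ be nonempty and open. The slice **reveals inputs** on $U$ if, for all training sets $\Omega$ and $\Omega'$,
$$E_\Omega(w(t))=E_{\Omega'}(w(t))\text{ for all }t\in U\quad\Longrightarrow\quad\alpha_\Omega=\alpha_{\Omega'}.$$
It **reveals samples** if $\beta_\Omega=\beta_{\Omega'}$ also follows. In that case the slice determines the entire loss surface.

For $p=1,2$, let $\kappa_p$ be the least $k$ with $B_p(k)\ge d$, where
$$B_p(k)=\min\left\{k\binom{k+\ell}{\ell},\ \ p\binom{k+\ell}{\ell}+k\binom{k+\ell-1}{\ell-1}\right\}.$$

**Theorem 1.1.** *Let $\ell\ge3$.*

*(a) Whatever the widths, no slice of dimension less than $\kappa_2$ reveals inputs, and no slice of dimension less than $\kappa_1$ reveals samples.*

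*(b) Let all hidden layers have width $n$, and fix $U$. With probability tending to $1$ as $n\to\infty$, a Gaussian slice of dimension $\kappa_2+1$ reveals inputs on $U$, and one of dimension $\kappa_1+1$ reveals samples on $U$. For $U=(-2,2)^k$, a width polynomial in $d,c,\ell$ gives probability at least $0.99$.*

For fixed $\ell$ we have $\kappa_p\sim(\ell!\,d/(\ell+p))^{1/\ell}$ as $d\to\infty$. Hence inputs leak before labels do. For large $d$ there are slices that determine the inputs of every training set but cannot always determine the labels.

## 2 Mathematical results

### 2.1 Virtual polynomials on a slice

Fix a slice. Write $z_j(x,t)$ for the pre-activation of a hidden node $j$, and put $h_j=\max(0,z_j)$. The output is
$$F(x,t)=\sum_{j\text{ in layer }\ell}v_j(t)h_j(x,t),$$
where the $v_j(t)$ are the columns of $W_{\ell+1}(t)$. The *row* of $j$ is the tuple of coefficients of its incoming weights $w_{ji}(t)$.

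Let $P_r$ be the space of real polynomials in $t$ of degree at most $r$. Its dimension is $D_r=D_r(k)=\binom{k+r}{r}$.

**Definition 2.1.** A *pattern* is a set $\sigma$ of hidden nodes. Put $h_i^\sigma(x)=x_i$ at the input nodes, which form layer $0$. Define recursively
$$z_j^\sigma(x)=\sum_iw_{ji}(t)\,h_i^\sigma(x),\qquad h_j^\sigma(x)=\mathbf 1[j\in\sigma]\,z_j^\sigma(x).$$
The $z_j^\sigma(x)$ are the *virtual polynomials* of $x$. A pattern is *compatible* with $(x,t)$ if it contains every node with $z_j(x,t)>0$ and no node with $z_j(x,t)<0$.

For $j$ in layer $r$, the map $x\mapsto z_j^\sigma(x)$ is linear with values in $P_r$. If $\sigma$ is compatible with $(x,t)$, then $z_j^\sigma(x)$ takes the value $z_j(x,t)$ at $t$.

### 2.2 Hiding theorem

**Theorem 2.2 (Hiding theorem).** *Let $p\in\{1,2\}$ and $d>B_p(k)$. Take any widths, any slice of dimension $k$, and any nonempty open set $V\subset\mathbb R^d$. There are disjoint nonempty finite sets $S_1,S_2\subset V\setminus\{0\}$ of equal size, with no two points of $S_1\cup S_2$ proportional, such that*
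$$\sum_{x\in S_1}\prod_{j\in J}h_j(x,t)=\sum_{x\in S_2}\prod_{j\in J}h_j(x,t)$$
*for all $t\in\mathbb R^k$ and all lists $J$ of at most $p$ nodes of layer $\ell$, with repetitions allowed.*

For $p=2$, give all points one common label. Then $S_1$ and $S_2$ have the same loss on the slice.

For $p=1$, label $S_1$ by $b$ and $S_2$ by $b'\ne b$. Exchanging $b$ and $b'$ changes every label of $S_1\cup S_2$ and preserves the loss on the slice.

### 2.3 Separating slices

From now on $k\ge2$. Fix a closed axis-parallel cube $Q\subset U$ of side $2\delta>0$, and put
$$G=2k^2(d+c)+2D_\ell .$$

**Definition 2.3.** A slice is *generic* if its coefficients are algebraically independent over $\mathbb Q$.

A group of nodes *separates* if, for all $x\ne0$ and all $t,t'\in Q$ with $\|t-t'\|_\infty\ge\delta$, it contains a node with $z_j(x,t)>0>z_j(x,t')$. A slice is *separating* if each hidden layer contains $G$ disjoint groups that separate.

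Almost every slice is generic. Let $\theta>0$ be the minimum of $\pi/2$ and the angles between $(1,t)$ and $(1,t')$, over the pairs $t,t'$ above.

**Proposition 2.4.** *If all hidden widths equal $n$, a Gaussian slice fails to be separating with probability at most*
$$\eta_n=2\ell G\,\big(50(\ell+1)n\big)^{\ell(d+2k)}\,2^{-\theta\lfloor n/G\rfloor/(4\pi)} .$$

### 2.4 Isolation theorem

Put $q=k-1$. A *flag* consists of a point $t_0\in Q$ and analytic local coordinates $u_1,\dots,u_k$ centered at $t_0$, whose first $q$ members are polynomials $f_1,\dots,f_q$.

Expand a nonzero polynomial $g$ as a power series in $u$. Let $\gamma u^\nu$ be its term with lexicographically least exponent, minimizing $\nu_1$ first. For $\varepsilon\in\{\pm1\}^q$ put
$$\operatorname{sgn}_\varepsilon g=\operatorname{sign}(\gamma)\,\varepsilon_1^{\nu_1}\cdots\varepsilon_q^{\nu_q},\qquad\operatorname{sgn}_\varepsilon0=0 .$$
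This is the sign of $g$ where $0<\varepsilon_1u_1\ll\dots\ll\varepsilon_qu_q\ll u_k\ll1$. So any finite family of polynomials takes these signs on an open set $O_\varepsilon$ whose closure contains $t_0$.

Call $\Phi$ *piecewise polynomial* if, for some finite family of nonzero polynomials, it is a polynomial on each set where their signs are fixed and nonzero. Let $\Phi_\varepsilon$ be the polynomial that it equals on $O_\varepsilon$. This does not depend on the family, and $\Phi\mapsto\Phi_\varepsilon$ respects sums and products.

**Definition 2.5.** The *mixed jump* of $\Phi$ at the flag is $\Delta\Phi=\sum_\varepsilon\varepsilon_1\cdots\varepsilon_q\,\Phi_\varepsilon$.

For example, when $k=2$ it is the difference $\Phi_+-\Phi_-$ between the two sides of a curve.

For $p\in\{1,2\}$ and $k\ge p+1$, put
$$A_p(k)=\sum_{i=1}^p(D_\ell-i)+\sum_{i=1}^{k-1-p}(D_{\ell-1}-i).$$
Also put $A_2(2)=A_1(2)=D_\ell(2)-1$.

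**Theorem 2.6 (Isolation theorem).** *Let the slice be generic and separating, with $k\ge p+1$ and $d\le A_p(k)$. For every $x\in\mathbb S$ there are $c$ disjoint tuples of nodes $(j_1,\dots,j_q)$, with the first $p$ nodes in layer $\ell$ and the rest in layer $\ell-1$, each having the following property.*

*There are virtual polynomials $f_1,\dots,f_q$ of $x$ at these nodes which form a flag, and for every $x'\in\mathbb S$ and every list $J$ of at most $p$ nodes of layer $\ell$,*
$$\Delta\prod_{j\in J}h_j(x',\cdot)=\begin{cases}f_1\cdots f_p&\text{if }x'=x\text{ and }J=\{j_1,\dots,j_p\},\\0&\text{otherwise.}\end{cases}$$

Thus each input has a singularity to which no input on another ray contributes.

### 2.5 Reconstruction theorem

**Theorem 2.7 (Reconstruction theorem).** *A generic separating slice reveals inputs on $U$ if $d\le A_2(k)$, and reveals samples on $U$ if $d\le A_1(k)$. Both conclusions hold even if the two losses are only assumed to differ by a $C^\infty$ function on $U$.*

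So a secret smooth regularization term gives no protection.

**Corollary 2.8.** *If $d<\binom{\ell+2}2$, a Gaussian plane reveals samples with probability at least $1-\eta_n$. If $d>2\binom{\ell+2}2$, no plane reveals inputs.*

Take $d=3072$, the size of a $32\times32$ color image. Planes succeed in wide networks with $\ell\ge77$, and always fail for $\ell\le53$. For $\ell=20$ we have $B_2(2)=462$ and $A_1(3)=3309$, so the least dimension is exactly $3$.

With one more direction, the slice can pass through any prescribed point, such as the trained weights.

**Corollary 2.9.** *Fix any weight $w^*$, and consider the slice through $w^*$ with $k+1$ independent Gaussian directions. With probability at least $1-\eta_n$, it reveals inputs on $\mathbb R^{k+1}$ if $d\le A_2(k)$, and samples if $d\le A_1(k)$.*

## 3 Sketch of proofs

Complete proofs are in the appendix.

### 3.1 Proof of Theorem 2.2

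Suppose that the slice has integer coefficients. A grid of side $H$ contains $H^d$ inputs but produces only $O(H^{D_r})$ virtual polynomials in layer $r$. A family of $m$ polynomials of bounded degree has $O(m^k)$ sign vectors on the slice. Hence the functions in the theorem span a space of dimension $O(H^{B_p(k)})$. This is far less than $H^d$, so two subsets of the grid have equal sums.

### 3.2 Proof of Theorems 2.6 and 2.7

Separation gives many curves along which $k-1$ nodes switch together for $x$. Since $x$ has only $d-1$ free coordinates, most of these curves are generic complete intersections. If another input $x'$ has a nonzero mixed jump there, its virtual polynomials must span the same nested subspaces as those of $x$. This imposes $A_p(k)$ conditions on the $d-1$ free coordinates of $x'$, which is too many. Applying $\Delta$ to (1) then extracts $\alpha_\Omega(x)$ and $\beta_\Omega(x)$.

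## 4 Conclusion

In a sufficiently wide network with $\ell\ge3$, the least dimension of a revealing slice is $\kappa_p$ or $\kappa_p+1$, with $p=2$ for inputs and $p=1$ for samples. It equals $\kappa_p$ when $\kappa_p\ge2$ and $d\le A_p(\kappa_p)$. We have not decided the remaining cases. For $\ell=2$ our bounds give the order $\sqrt d$ but not the constant.

These results concern uniqueness from exact values, and the ambiguous sets of Theorem 2.2 may be very large. Efficient and stable reconstruction from a slice remains open.

## Appendix

We use four standard results.

**Sign vectors** [6, 20]. A family of $m\ge1$ real polynomials of degree at most $e\ge1$ in $s$ variables has at most $(25em)^s$ sign vectors in $\{-,0,+\}^m$.

**Nets** [4]. Consider a semialgebraic family of sets, each of probability at least $\epsilon$, that cuts at most $\Pi$ subsets out of any $2g$ points. If $g\ge8/\epsilon$, then $g$ independent random points miss some member with probability at most $2\Pi\,2^{-\epsilon g/2}$.

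**Poincaré–Miranda** [11]. Let $g_1,\dots,g_q$ be continuous on a $q$-dimensional cube, with $g_i\le0$ on the $i$-th lower face and $g_i\ge0$ on the opposite face. Then they have a common zero.

**Generic complete intersections** [9, Theorem II.8.18 and Exercise II.8.4]. Let $f_s\in P_{e_s}$, for $1\le s\le i<k$, have jointly algebraically independent coefficients over $\mathbb Q$, with all $e_s\ge1$. Their common zero set in $\mathbb C^k$ is irreducible of dimension $k-i$, and their gradients are independent along it. Every $g\in P_e$ vanishing on it equals $\sum g_sf_s$ with $\deg g_s\le e-e_s$. (Homogenize, and use that the equations of a smooth projective complete intersection generate its ideal.)

### A.1 Proof of Theorem 2.2

Write $B=B_p(k)$. Collect the matrix entries of the finitely many linear maps $x\mapsto z_j^\sigma(x)$. Let $\Lambda_m\subset\mathbb R$ be the additive group generated by the monomials of degree at most $m$ in these entries. It is free, of a rank $\mu_m\ge1$ that grows at most polynomially in $m$. Since $d>B$, we can fix $m$ with
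$$B\mu_{m+1}<d\mu_m=:R .$$

Let $e_1,\dots,e_R$ be a $\mathbb Z$-basis of $\Lambda_m^d$. For a large integer $H$, put
$$S=\Big\{x_0+\lambda\sum_i\nu_ie_i:\ \nu\in\{1,\dots,H\}^R\Big\}.$$
Choose $\lambda>0$ small and then $x_0$ outside finitely many lines, so that $S\subset V\setminus\{0\}$ and no two points of $S$ are proportional. We have $|S|=H^R$.

Put $T=H^{\mu_{m+1}}$. For $x\in S$, the coefficients of $\lambda^{-1}(z_j^\sigma(x)-z_j^\sigma(x_0))$ lie in $\Lambda_{m+1}$ and have coordinates $O(H)$ in a fixed basis. So the points of $S$ have only $O(T^{D_r})$ distinct virtual polynomials in layers up to $r$.

For a pattern $\sigma$ on the layers below $\ell$, let $\chi_{\sigma,J,x}(t)$ be the indicator of these two conditions:

- for every $j$ below layer $\ell$, we have $z_j^\sigma(x)(t)>0$ exactly when $j\in\sigma$;
- for every $j\in J$, we have $z_j^\sigma(x)(t)>0$.

The first says that $\sigma$ is the actual set of positive nodes below layer $\ell$. Therefore
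$$\prod_{j\in J}h_j(x,t)=\sum_\sigma\chi_{\sigma,J,x}(t)\prod_{j\in J}z_j^\sigma(x)(t). \tag{2}$$

Let $\mathcal X$ be the span of all the functions $\chi_{\sigma,J,x}$ with $x\in S$. Each is a function of the sign vector of all the virtual polynomials, so $\dim\mathcal X=O(T^{kD_\ell})$. Each is also a function of the sign vector below layer $\ell$, multiplied by at most $p$ indicators chosen from $O(T^{D_\ell})$ possibilities. So $\dim\mathcal X=O(T^{kD_{\ell-1}+pD_\ell})$ as well. Hence there is a set $Y\subset\mathbb R^k$ of $O(T^B)$ points such that restriction to $Y$ is injective on $\mathcal X$.

To each subset $S'\subset S$, assign the integers
$$\sum_{x\in S'}M(\nu(x))\,\chi_{\sigma,J,x}(t), \tag{3}$$
for all $\sigma$ and $J$, all $t\in Y$, and all monomials $M$ of degree at most $2$. These are $O(T^B)$ integers between $0$ and $H^{R+2}$. The number of possible assignments is $\exp O(H^{B\mu_{m+1}}\log H)$, which is less than $2^{H^R}$ for large $H$.

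So two distinct subsets have the same assignment. Remove their intersection to obtain $S_1$ and $S_2$. By the choice of $Y$, their sums (3) agree for every $t\in\mathbb R^k$. For fixed $t$, the last product in (2) is a polynomial of degree at most $2$ in $\nu(x)$, so the required identities follow. The empty list $J$ gives $|S_1|=|S_2|$, and hence both sets are nonempty. ∎

### A.2 Proof of Proposition 2.4

Choose $G$ disjoint groups of $g=\lfloor n/G\rfloor$ nodes in each layer. We may assume $g\ge16\pi/\theta$, since otherwise $\eta_n>1$.

Condition on the layers below $r$, and suppose that their groups separate. Then the output vector $h(x,t)$ of layer $r-1$ is nonzero for all $x\ne0$ and $t\in Q$. A node of layer $r$ with row $\rho$ has pre-activation $\langle\rho,\varphi(x,t)\rangle$, where $\varphi(x,t)=(1,t)\otimes h(x,t)$.

The cosine between $h(x,t)$ and $h(x,t')$ lies in $[0,1]$, because these vectors are equal if $r=1$ and have nonnegative entries otherwise. Cosines multiply under tensor products. So, for the pairs $t,t'$ of Definition 2.3, the angle between $\varphi(x,t)$ and $\varphi(x,t')$ is at least $\theta$. The set
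$$\{\rho:\langle\rho,\varphi(x,t)\rangle>0>\langle\rho,\varphi(x,t')\rangle\}$$
therefore has Gaussian measure at least $\theta/(2\pi)$.

We count the subsets that these sets cut out of $2g$ fixed rows layer by layer, as in [3]. Once the earlier signs are fixed, each layer contributes at most $2n$ polynomials of degree at most $\ell+1$ in $(x,t,t')$. Hence $\Pi\le(50(\ell+1)n)^{\ell(d+2k)}$. Apply the net theorem with $\epsilon=\theta/(2\pi)$, and sum over the $\ell G$ groups. ∎

### A.3 Lemmas for Theorem 2.6

In A.3–A.5 the slice is generic and separating. We identify a polynomial in $P_r$ with its $D_r$ coefficients.

For a field $K\subset\mathbb R$ and a finite real tuple $\xi$, define the *defect*
$$\operatorname{def}(\xi/K)=|\xi|-\operatorname{trdeg}(K(\xi)/K).$$
We call $\xi$ *free over $K$* if its defect is zero. Two observations will be used repeatedly.

**(D1)** A surjective affine map defined over $K$ does not increase the defect over $K$. Indeed, after an invertible affine change of coordinates it selects a subtuple.

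**(D2)** If $(g_1,\dots,g_s)\in P_r^s$ is free over $K$ and $s<D_r$, then its real span contains no nonzero polynomial $g$ defined over $K$. Indeed, some maximal minor of $(g,g_1,\dots,g_s)$ is a nonzero polynomial over $K$ in the coefficients of the $g_i$.

**Lemma A.1.** *Let $K_1\subset K_1(\xi_1)\subset K_2\subset K_2(\xi_2)\subset\cdots$, with each $\xi_s$ free over $K_s$. For every finite real tuple $y$,*
$$\sum_s\operatorname{def}(\xi_s/K_s(y))\le\operatorname{trdeg}(\mathbb Q(y)/\mathbb Q).$$

*Proof.* Compute the transcendence degree of $K_s(\xi_s,y)$ over $K_s$ in two ways. The $s$-th term equals
$$\operatorname{trdeg}(K_s(y)/K_s)-\operatorname{trdeg}(K_s(\xi_s,y)/K_s(\xi_s)).$$
The transcendence degree of $y$ can only decrease along the chain, so the bound follows. ∎

A point of $\mathbb S$ has a coordinate $\pm1$, so its transcendence degree is at most $d-1$.

**Lemma A.2.** *Let $x\ne x'$ lie in $\mathbb S$, and let $t\in Q$. Let $\sigma$ and $\sigma'$ be compatible with $(x,t)$ and $(x',t)$ respectively. For $1\le r\le\ell$, the pairs $(h_j^\sigma(x),h_j^{\sigma'}(x'))$, with $j$ in layer $r$, span $P_r\oplus P_r$. This also holds for $r=0$ unless $x'=-x$. In particular, the $h_j^\sigma(x)$ span $P_r$ for every $0\le r\le\ell$.*

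*Proof.* The claims for $r=0$ are clear. Suppose that the pairs span in layer $r-1$. Products of elements of $P_1$ and $P_{r-1}$ span $P_r$. So, for $j$ in layer $r$, the linear map
$$\text{row of }j\ \longmapsto\ (z_j^\sigma(x),z_j^{\sigma'}(x'))\in P_r\oplus P_r \tag{4}$$
is surjective.

Order the rows layer by layer. By Lemma A.1, all but at most $2d-2$ rows are free over the field generated by $x$, $x'$ and the preceding rows. Discard the exceptions. By (D1), the pairs (4) of the remaining nodes of layer $r$ are jointly free over $\mathbb Q$.

Each separating group contains a node positive at $(x,t)$ and a node positive at $(x',t)$. Since $G-2d\ge2D_r$, we can choose disjoint sets $N$ and $N'$, each of $D_r$ remaining nodes, that are positive at $(x,t)$ and $(x',t)$ respectively.

The determinant of the $2D_r$ pairs $(h_j^\sigma(x),h_j^{\sigma'}(x'))$, for $j\in N\cup N'$, is an integer polynomial in the coefficients of (4). It is not the zero polynomial: specialize the pairs of $N$ to a basis of $P_r\oplus0$, and those of $N'$ to a basis of $0\oplus P_r$. By freeness its value is nonzero.

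If $x'=-x$, start the induction at $r=1$. The map from the row of $j$ to $z_j^\sigma(x)$ is onto $P_1$, so these polynomials are jointly free for the remaining nodes. The nodes of $N$ give the pairs $(z_j^\sigma(x),0)$, and those of $N'$ give $(0,-z_j^\sigma(x))$. These span $P_1\oplus P_1$. ∎

Fix $x\in\mathbb S$. A *crossing* is a tuple $\tau=(j_1,\dots,j_q)$ of distinct nodes, the first $p$ in layer $\ell$ and the rest in layer $\ell-1$, such that the functions $z_{j_i}(x,\cdot)$ have infinitely many common zeros in $Q$.

For $r\in\{\ell-1,\ell\}$, let $\xi_r$ consist of the rows of the nodes of $\tau$ in layer $r$. For a set $S$ of nodes of layer $r$ outside $\tau$, put
$$K_{r,S}=\mathbb Q(x,\ \text{rows of the layers below }r,\ \text{rows of }S).$$
The crossing is *good* if $\xi_r$ is free over $K_{r,S}$ for both values of $r$ and all such $S$ with $|S|\le q$.

**Lemma A.3.** *There are $c$ disjoint good crossings.*

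*Proof.* Take $q$ disjoint separating groups in the required layers. For the $i$-th group, put
$$g_i(t)=\pm\prod_{j\text{ in the group}}|z_j(x,t)|.$$
Use the minus sign exactly when the sign vector of the group at $t$ occurs somewhere on the $i$-th lower face of $Q$. This function is continuous, since the sign vector is locally constant where the product is nonzero. It is nonpositive on the lower face. By separation it is nonnegative on the opposite face.

For each value of the last coordinate $t_k$, Poincaré–Miranda gives a common zero of the $g_i$. So some choice of one node from each group is a crossing. Since $G\ge q((2k-1)d+c)$, we obtain $(2k-1)d+c$ disjoint crossings.

Suppose that $(2k-1)d$ of them are not good, and choose a witness $(r,S)$ for each. Draw an arrow from each of these crossings to the others that its set $S$ meets. Outdegrees are at most $k-1$, so the underlying graph is $(2k-1)$-colorable. Hence there are $d$ of these crossings with no arrows between them.

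Order the rows layer by layer. Within each layer, put the blocks $\xi_r$ of these $d$ crossings last. Each of the $d$ witnessed blocks has positive defect over the field generated by $x$ and the preceding rows, because this field contains its $K_{r,S}$. This contradicts the bound $d-1$ of Lemma A.1. ∎

### A.4 Proof of Theorem 2.6

Let $\tau$ be any good crossing.

**Step 1: the flag.** Infinitely many of its common zeros have the same pattern $\sigma=\{j:z_j(x,t)\ge0\}$. Put $f_i=z_{j_i}^\sigma(x)$. Lemma A.2 and (D1) give:

$(*)$ The tuple of those $f_i$ that belong to layer $r$ is free over $K_{r,S}$ whenever $|S|\le q$.

The $f_i$ of layer $\ell-1$ are defined over $K_{\ell,\emptyset}$, so $(f_1,\dots,f_q)$ is free over $\mathbb Q$. Thus each $V_i=\{f_1=\dots=f_i=0\}\subset\mathbb C^k$ is a generic complete intersection.

Our common zeros lie on the irreducible curve $V_q$. Choose one of them, $t_0$, such that each $z_j^\sigma(x)$ either vanishes on $V_q$ or is nonzero at $t_0$. Complete $f_1,\dots,f_q$ to local coordinates at $t_0$. This is the flag.

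**Step 2: signs at the flag.** Say that $g$ has *index $i$* if it is a linear combination of those $f_s$ with $s\le i$ and $\deg f_s=\deg f_i$, with nonzero coefficient at $f_i$. Then $\operatorname{sgn}_\varepsilon g=\pm\varepsilon_i$, with a fixed sign.

Let $g\ne0$ have least exponent $\nu$, and suppose that the first nonzero entry of $\nu$ is in position $i\le q$. Then every term of its series involves one of $u_1,\dots,u_i$. So $g$ vanishes on $V_i$ near $t_0$, and hence on all of $V_i$. The degree bound for ideal membership now gives three statements.

1. A polynomial in $P_\ell$ has an index $i\le p$, or its sign is independent of $\varepsilon_1,\dots,\varepsilon_p$.
2. A polynomial in $P_{\ell-1}$ has an index $i>p$, or its sign is independent of $\varepsilon$.
3. The sign of a polynomial in $P_{\ell-2}$ is independent of $\varepsilon$.

**Step 3: a necessary condition for a jump.** Let $x'\in\mathbb S$ and $\Phi=\prod_{j\in J}h_j(x',\cdot)$, with $|J|\le p$. Form the sets $O_\varepsilon$ using all virtual polynomials of $x'$. The nodes positive on $O_\varepsilon$ form a pattern $\sigma'(\varepsilon)$. By continuity it is compatible with $(x',t_0)$.

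By statement 3 and induction, this pattern is independent of $\varepsilon$ in the layers up to $\ell-2$. So the polynomials $z_j^{\sigma'(\varepsilon)}(x')$ of layer $\ell-1$ are independent of $\varepsilon$. Let $I\subset\{p+1,\dots,q\}$ be the set of indices that occur among them. By statement 2, the polynomials $z_j^{\sigma'(\varepsilon)}(x')$ of layer $\ell$ depend only on $(\varepsilon_i)_{i\in I}$.

Fix $\varepsilon_{p+1},\dots,\varepsilon_q$, and consider the inner sum
$$\sum_{\varepsilon_1,\dots,\varepsilon_p}\varepsilon_1\cdots\varepsilon_p\,\Phi_\varepsilon. \tag{5}$$
By statement 1, it vanishes unless the polynomials of the nodes of $J$ have the indices $1,\dots,p$ in some order. In that case exactly one term survives. Then (5) is the product of these polynomials, with a sign that they determine.

In either case (5) depends only on $(\varepsilon_i)_{i\in I}$. If some $i>p$ is missing from $I$, summing over $\varepsilon_i$ gives $\Delta\Phi=0$. We have proved:

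$(**)$ If $\Delta\Phi\ne0$, there are a pattern $\sigma'$ compatible with $(x',t_0)$ and nodes $j'_1,\dots,j'_q$ such that $j'_i$ is in the layer of $j_i$, and $f'_i=z_{j'_i}^{\sigma'}(x')$ has index $i$.

**Step 4: other inputs contribute nothing.** Suppose that $x'\ne x$ and $\Delta\Phi\neq0$. For $r\in\{\ell-1,\ell\}$, let $q_r$ be the number of nodes of $\tau$ in layer $r$. Let $S_r$ consist of the nodes $j'_i$ of that layer that lie outside $\tau$, and put $K_r=K_{r,S_r}$.

Leave aside for now the case $r=1$, $x'=-x$. By Lemma A.2, the map
$$\xi_r\longmapsto\big(z_j^\sigma(x),\,z_j^{\sigma'}(x')\big)_{j\in\tau\text{ in layer }r}$$
is a linear surjection onto $(P_r\oplus P_r)^{q_r}$, defined over $K_r(x')$.

Adjoin the second components to $K_r(x')$. This adds at most $q_rD_r$ to the transcendence degree, and every $f'_i$ of layer $r$ is defined over the resulting field. Inverting the triangular relations in $(**)$, the $s$-th of the $f_i$ in layer $r$ is a real combination of $s$ of the $f'_i$. Adjoining it adds at most $s$ more. By (D1),
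$$\operatorname{def}(\xi_r/K_r(x'))\ \ge\ \sum_{s=1}^{q_r}(D_r-s). \tag{6}$$

The right sides for the two layers add up to $A_p(k)\ge d$. But $\tau$ is good and $K_{\ell-1}(\xi_{\ell-1})\subset K_\ell$. So Lemma A.1 bounds the sum of the left sides by $d-1$, a contradiction.

If $x'=-x$, then (6) still holds for $r=\ell$. Its left side is zero because $K_\ell(x')=K_\ell$, and its right side is positive. This is again a contradiction.

**Step 5: the contribution of $x$.** Let $j\notin\tau$ lie below layer $\ell$, and suppose that $z_j^\sigma(x)$ vanishes at $t_0$. Then it vanishes on $V_q$. Below layer $\ell-1$, the degree bound forces it to be zero. In layer $\ell-1$, it lies in the span of $f_{p+1},\dots,f_q$ and is defined over $K_{\ell-1,\{j\}}$, so it is zero by $(*)$ and (D2).

By induction on the layers, $h_j(x,\cdot)=h_j^\sigma(x)$ near $t_0$ for all $j\notin\tau$ below layer $\ell$. Also $h_{j_i}(x,\cdot)=\max(0,f_i)$ near $t_0$ for $i>p$. So on $O_\varepsilon$ a node $j$ of layer $\ell$ has pre-activation
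$$z_j^\sigma(x)-g_{j,\varepsilon},\qquad g_{j,\varepsilon}=\sum_{i>p,\ \varepsilon_i=-1}w_{jj_i}f_i. \tag{7}$$

If $j\notin\tau$, then (7) is defined over $K_{\ell,\{j\}}$. By $(*)$ and (D2), it has no index $i\le p$.

Now let $j\in\tau$, and suppose that $\varepsilon_i=-1$ for some $i>p$. Then $g_{j,\varepsilon}\ne0$, because the row of $j$ is free over $K_{\ell,\emptyset}$. Let $K'$ be obtained from $K_{\ell,\emptyset}$ by adjoining the coefficients of all weights between nodes of $\tau$. The other entries of $\xi_\ell$ are free over $K'$. They determine $(f_1,\dots,f_p)$ by an affine map over $K'$, which is surjective by Lemma A.2 applied to the compatible pattern $\sigma\setminus\tau$.

Thus $(f_1,\dots,f_p)$ is free over $K'$, while $g_{j,\varepsilon}$ is defined over $K'$. By (D2), $g_{j,\varepsilon}$ is not in the span of $f_1,\dots,f_p$. So again (7) has no index $i\le p$.

Consequently, for $x'=x$, the sum (5) vanishes unless $\varepsilon_{p+1}=\dots=\varepsilon_q=1$ and $J=\{j_1,\dots,j_p\}$. In that case it equals $f_1\cdots f_p$. Lemma A.3 supplies $c$ disjoint choices of $\tau$. ∎

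### A.5 Proof of Theorem 2.7

Suppose that $\Phi(t)=E_\Omega(w(t))-E_{\Omega'}(w(t))$ is $C^\infty$ on $U$. Its derivatives of order $2\ell+3$ vanish on a dense open set, hence on all of $U$. So $\Phi$ is locally a polynomial, and $\Delta\Phi=0$ at every flag.

Put $\alpha=\alpha_\Omega-\alpha_{\Omega'}$ and $\beta=\beta_\Omega-\beta_{\Omega'}$, and fix $x\in\mathbb S$.

**Inputs, $k\ge3$.** By (1) and Theorem 2.6 with $p=2$,
$$0=\Delta\Phi=\alpha(x)\,\langle v_{j_1},v_{j_2}\rangle\,f_1f_2 .$$
The polynomial $\langle v_{j_1},v_{j_2}\rangle$ is nonzero by genericity. Hence $\alpha(x)=0$.

**Inputs, $k=2$.** Use Theorem 2.6 with $p=1$, and write $v=v_{j_1}$. For $x'\ne x$ we have $F(x',\cdot)_+=F(x',\cdot)_-$. For $x$ itself we have $F_+=F_-+vf_1$. Therefore
$$0=\Delta\Phi=f_1\Big(\alpha(x)\big\langle v,F_-+\tfrac12vf_1\big\rangle-\langle\beta(x),v\rangle\Big).$$
If $\alpha(x)\ne0$, it follows that
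$$\big\langle v,F_-+\tfrac12vf_1\big\rangle\in P_1. \tag{8}$$

Let $\xi$ consist of the coefficients of the first entries of the $v_j$ with $j\ne j_1$. Let $K$ be generated by all other coefficients of the slice. The pattern of $x$ on $O_-$ is compatible with $(x,t_0)$ and omits $j_1$. By Lemma A.2, the map from $\xi$ to the first entry of $F_-$ is a linear surjection onto $P_{\ell+1}$, defined over $K(x)$.

The first entry of $v$ is nonzero. So (8) determines the first entry of $F_-$, over $K(x)$, from $\dim P_1=3$ real numbers. By (D1),
$$\operatorname{def}(\xi/K(x))\ge D_{\ell+1}-3\ge D_\ell>d,$$
contradicting Lemma A.1. Hence $\alpha(x)=0$.

**Labels.** Let $d\le A_1(k)$. We have $A_1(k)\le A_2(k)$, since for $k\ge3$ the difference is $D_\ell-D_{\ell-1}+k-4\ge0$. So $\alpha$ vanishes identically. Theorem 2.6 with $p=1$ now gives
$$0=\Delta\Phi=-\langle\beta(x),v_{j_1}\rangle f_1$$
for $c$ different nodes $j_1$. Their vectors $v_{j_1}(0)$ form a basis of $\mathbb R^c$ by genericity. Hence $\beta(x)=0$. ∎

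### A.6 Proof of Theorem 1.1 and Corollaries 2.8 and 2.9

Theorem 1.1(a) follows from Theorem 2.2 and the labelings described after it.

For part (b), we show that $B_p(k)\le A_p(k+1)$ for all $k\ge1$. For $k=1$ this reads $\ell+1\le\binom{\ell+2}2-1$, which is true. For $k\ge2$, Pascal's rule $D_r(k+1)=D_r(k)+D_{r-1}(k+1)$ gives
$$A_p(k+1)=pD_\ell(k)+kD_{\ell-1}(k)+kD_{\ell-2}(k+1)-\binom{p+1}2-\binom{k-p+1}2 .$$
The subtracted terms total at most $\binom{k+1}2$. Since $\ell\ge3$, we have $kD_{\ell-2}(k+1)\ge k(k+2)$, which is larger. Thus $d\le A_p(\kappa_p+1)$, and Proposition 2.4 and Theorem 2.7 apply.

For the width, put $k=\kappa_p+1\le d+1$ and $Q=[-1,1]^k$. For the pairs $t,t'$ of Definition 2.3, the sine of the angle between $(1,t)$ and $(1,t')$ is at least $\|t-t'\|/(k+1)$. So $\theta\ge1/(k+1)$. Minimality of $\kappa_p$ gives $D_\ell(\kappa_p-1)<d$, and hence $D_\ell(k)\le(\ell+1)^2d$. Therefore $G$ and $1/\theta$ are polynomially bounded, and $\eta_n\le0.01$ for a width polynomial in $d,c,\ell$.

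Corollary 2.8 is the case $k=2$, since $A_1(2)=D_\ell(2)-1$ and $B_2(2)=2D_\ell(2)$.

For Corollary 2.9, call the directions $w_0,\dots,w_k$. For each positive integer $\lambda$, the slice contains the $k$-dimensional slice
$$t\longmapsto\lambda\big(w^*/\lambda+w_0+t_1w_1+\dots+t_kw_k\big),$$
which is almost surely generic. Multiplying all weights by $\lambda$ does not affect separation. As $\lambda\to\infty$, the law of the slice in parentheses tends in total variation to that of a Gaussian slice. So with probability at least $1-\eta_n$ one of these slices is generic and separating, and Theorem 2.7 applies to it. ∎
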